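\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\def\ind{\perp\!\!\!\perp}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\src}{src}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Conditional independence in finite-state missing data graphs:\\ complete criteria and a complexity dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levis and Kennedy asked whether the deterministic relationships in a missing data graph affect d-separation in its single world intervention graphs. We answer this for finite state spaces. When every missingness pattern is possible, d-separation is incomplete, but it becomes complete once the conditioning set is enlarged by two rules. This repair can fail as soon as one pattern is excluded. For nested designs, which include dropout and missed visits, we give a complete graphical criterion. In these designs the criterion is also necessary and sufficient for valid adjustment for partially missing baseline covariates, with exposure and outcome possibly missing too. On any class of nested designs closed under deleting variables, deciding independence takes polynomial time if one design parameter is bounded, and is coNP-complete otherwise. It is already hard when covariates go missing in pairs, completely at random. Finally, for arbitrary known rules among the missingness indicators, we give a complete algorithm that is polynomial in the size of the graph and the number of patterns.
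\end{abstract}

\section{Introduction}

\citet{levis} proposed applying the node-splitting operation of \citet{rr} to the missing data directed acyclic graphs (m-DAGs) of \citet{nabi}. The resulting single world intervention graphs (m-SWIGs) display assumptions about confounding and missingness together. They also contain deterministic relationships, and such relationships are what make d-separation incomplete in twin networks. Levis and Kennedy found it plausible that the difficulty disappears if missingness cannot affect the underlying variables, and left the general question open. They also asked what m-SWIGs can say when confounders, treatments and outcomes are all partially missing. In this paper, working with finite state spaces, we give (i) complete separation criteria for m-SWIGs with unrestricted or nested missingness patterns (Theorems~\ref{thm:nested} and~\ref{thm:free}), (ii) a complete criterion for baseline covariate adjustment in the same designs (Theorem~\ref{thm:adj}), and (iii) a complexity dichotomy for nested designs, along with a complete algorithm for general ones (Theorems~\ref{thm:dich} and~\ref{thm:gen}). The difficulty turns out to be governed by which patterns can occur. Our positive results allow missingness to affect the underlying variables, and none of our counterexamples uses this freedom.

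\section{Existing separation tools}

In an ordinary DAG, d-separation detects every implied conditional independence \citep{geiger,meek}. The same holds in a SWIG \citep{rr}, and \citet{correa} treat statements involving several worlds. These results leave the mechanism at each vertex unspecified. The D-separation of \citet{geiger} allows a vertex to be an unspecified function of its parents. In a missing data graph the function is \textit{known}, so a child can also determine its parents, and which parents it determines depends on its value.

Deleting edges according to the values conditioned on is the idea behind the context-specific separation of \citet{boutilier}. In general context-specific models that criterion is incomplete, and the implication problem is coNP-hard \citep{corander}. \citet{gar21} and \citet{gar24} characterize independence for arbitrary functions of independent inputs. Their characterization, which is the starting point for our completeness proofs, is a condition on the entire space of inputs, so it does not by itself give a graphical test. Our task is to find one for missing data.

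In the missing data literature, \citet{response} discuss the translation of m-DAGs into SWIGs, and \citet{tikka} show that monotone missingness changes what is identified. Adjustment for whatever covariate values were recorded, together with the pattern, goes back to \citet{rosenbaum}. \citet{blake} assess its assumptions with pattern-specific graphs, and \citet{aguas} give sufficient conditions for related formulas. The complete adjustment criteria we know of concern fully observed covariates \citep{svr} or covariates restricted to complete cases \citep{saadati}.

\section{Missing data graphs and their SWIGs}

We begin with an example. A treatment $A$ affects an outcome $Y$, and the two are also joined by
\[
A \leftarrow H_1 \to L_1^{(1)} \to L_2^{(1)} \leftarrow H_2 \to Y ,
\]
where $H_1,H_2$ are hidden. The covariates $L_1^{(1)},L_2^{(1)}$ are missing completely at random (MCAR), and we condition on their recorded versions $L_1,L_2$. The path is d-connecting in the m-SWIG, since the collider has $L_2$ as a child. Yet it transmits dependence only among subjects whose first covariate is missing and whose second is recorded. Under dropout there are no such subjects, and so $Y^a \ind A \mid L_1,L_2$.

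In general, an \textit{m-graph} $\G$ is a DAG whose vertices are \textit{primitive vertices} and \textit{proxies}. Each primitive vertex has a finite state space with at least two elements. The primitive vertices comprise binary \textit{indicators} $R_1,\dots,R_K$ and \textit{substantive} variables, some of which may be hidden. A proxy $L$ has two parents, a substantive variable $L^{(1)}$ and an indicator. It equals $L^{(1)}$ when the indicator is 1, and ``?'' otherwise. Each substantive variable has at most one proxy. An indicator with two or more proxies is \textit{shared}. Any primitive vertex may have indicators and proxies as parents.

Each indicator has a known \textit{rule}. This is a function of its indicator parents that forces it to 0, forces it to 1, or leaves it unforced. The proxies, indicators and rules make up the \textit{design}. A design is \textit{nested} if there is a strict partial order $\prec$ such that $R_j$ is forced to 0 when $R_i=0$ for some $i\prec j$, and is otherwise unforced. When $i\prec j$ we call $R_i$ a \textit{prerequisite} of $R_j$ and $R_j$ a \textit{successor} of $R_i$, and the graph contains $R_i\to R_j$. Thus dropout is a chain, and a missed visit is a shared indicator. The usual \textit{unrestricted} design has an empty order and no shared indicators.

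The model consists of all laws that factorize according to $\G$, obey the rules and the proxy definitions, and have otherwise arbitrary kernels. A law is \textit{positive} if all its unforced kernel entries at primitive vertices are positive. A value is \textit{possible} if it has positive probability under such laws, and a \textit{pattern} is a value of $(R_1,\dots,R_K)$. For disjoint vertex sets $B,D,C$, the statement $B\ind D\mid C$ is \textit{implied} if it holds under every positive law, and likewise for $B\ind D\mid C=c$. Independence is a polynomial identity in the kernels, so a statement that is not implied fails for almost every choice of kernels.

Now consider an intervention that sets some substantive variables to given values and some indicators to 1. In a nested design we require these indicators to include all their prerequisites. Under either causal model considered by \citet{levis}, the counterfactual law factorizes on the m-SWIG, with the original kernels evaluated at the intervened values \citep{rr}. Delete the fixed halves of the split vertices. A proxy with two fixed parents is constant, and we delete it too. A proxy with one fixed parent is a one-to-one function of its other parent, and we merge it into that parent. The result is again an m-graph, and the counterfactual laws fill out its whole model, because the remaining kernel entries are still arbitrary. Nested and unrestricted designs remain so; in these designs the random halves of intervened indicators are childless and never forced, and we count them as substantive. We always take m-SWIGs in this reduced form. Results about m-graphs therefore cover both m-DAGs and m-SWIGs.

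We use the following form of d-separation \citep[Theorem 4.1]{darwiche}. Call a path \textit{$F$-open} if it has no edge directed out of a vertex of $F$, and let $\an(W)$ consist of $W$ and its ancestors. For disjoint sets $B,D,F$,
\begin{equation}\label{eq:path}
\text{$B,D$ are d-connected given $F$} \iff \text{an $F$-open path within $\an(B\cup D\cup F)$ joins them.}
\end{equation}

\section{Complete separation criteria}

Fix a nested design and a possible value $c$ of $C$. We call the following vertices \textit{determined}, each with the evident value.
\begin{enumerate}
\item The members of $C$, the indicator of each proxy in $C$, and $L^{(1)}$ for each proxy $L\in C$ whose value is not ``?''.
\item The prerequisites of indicators determined to be 1, and the successors of indicators determined to be 0.
\item Each proxy whose indicator is determined to be 0, or whose parents are both determined.
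\end{enumerate}
Form $\G_c$ by deleting the determined proxies and the successors of indicators determined to be 0. Let $F_c$ be the set of determined vertices that remain, and let $B_c,D_c$ be the undetermined parts of $B,D$. A \textit{reference configuration} $x^\circ$ gives each determined vertex its value, each other indicator the value 1, and each other substantive variable any value, with proxies computed accordingly. It is possible and satisfies $C=c$.

\begin{theorem}\label{thm:nested}
In an m-graph with a nested design, $B\ind D\mid C=c$ is implied if and only if $B_c$ and $D_c$ are d-separated given $F_c$ in $\G_c$. If they are not d-separated, then for every reference configuration the events $\{B=x^\circ_B\}$ and $\{D=x^\circ_D\}$ are dependent given $C=c$ under some positive law.
\end{theorem}

\begin{proof}
Every deleted indicator has a prerequisite in $F_c$ with value 0. Hence $\{C=c\}$ is exactly the event that $F_c$ takes its determined values, and on this event the kernels of the deleted vertices equal one. Substitute the values of the deleted vertices into the other kernels. This gives a law that factorizes on $\G_c$ and agrees with the original law on the event, so d-separation suffices. The last claim, which gives necessity, is proved in the appendix.
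\end{proof}

To decide $B\ind D\mid C$ in this way we may need to examine exponentially many graphs. The next lemma lets us handle many of them at once.

\begin{lemma}\label{lem:opt}
In a DAG, let $B,D,F$ be disjoint and let $O$ be disjoint from $F$. There is a set $S\subseteq O$ such that $B\setminus S$ and $D\setminus S$ are d-connected given $F\cup S$ if and only if an $F$-open path within $\an(B\cup D\cup F\cup O)$ joins $B$ to $D$.
\end{lemma}

\begin{proof}
Necessity follows from \eqref{eq:path}. Given such a path, choose a minimal $S\subseteq O$ for which it lies in $\an(B\cup D\cup F\cup S)$. By minimality, no $s\in S$ belongs to $\an(B\cup D\cup F\cup (S\setminus\{s\}))$. So $s\notin B\cup D$, and no child of $s$ is on the path. The path is therefore $(F\cup S)$-open, and \eqref{eq:path} applies.
\end{proof}

\begin{theorem}\label{thm:free}
Define
\[
C^* = C\cup\{\text{indicators of proxies in } C\}\cup\{\text{proxies with both parents in } C\}.
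\]
In an m-graph with an unrestricted design, $B\ind D\mid C$ is implied if and only if $B\setminus C^*$ and $D\setminus C^*$ are d-separated given $C^*$ in $\G$.
\end{theorem}

\begin{proof}
Members of $C^*$ are always determined, so we may remove them from $B$ and $D$. Let $F$ be the primitive part of $C^*$, let $O=\{L^{(1)}\notin C: L\in C\}$, and let $\G'$ be $\G$ without the proxies in $C^*$. Suppose an indicator is in $C$ and its proxy is not. Changing its value from 1 to 0 at most deletes that proxy, which cannot create a connection, so we need only consider the value 1. Then $\G_c=\G'$ and $F_c=F\cup S$, where $S$ ranges over all subsets of $O$. By Theorem~\ref{thm:nested} and Lemma~\ref{lem:opt}, the statement is not implied exactly when $\G'$ has an $F$-open path from $B$ to $D$ within $\an(B\cup D\cup F\cup O)$.

This is condition \eqref{eq:path} for $C^*$ in $\G$. Indeed, a proxy in $C^*$ has its indicator in $C^*$, so it cannot be an interior vertex of a $C^*$-open path. Its parents lie in $F\cup O$, and each member of $O$ is such a parent, so the two ancestral sets agree apart from these proxies.
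\end{proof}

\begin{remark}
Ordinary d-separation is thus complete in unrestricted designs whenever $C=C^*$. The enlargement is needed even in the permutation model studied by \citet{levis}. In their notation $X^{(1)}\ind R_2\mid Y$ holds, because the proxy $Y$ reveals $R_1$, although the path $X^{(1)}\to R_1\to R_2$ is d-connecting.
\end{remark}

To see how far Theorem~\ref{thm:free} extends, we generalize the opening example. A \textit{switch network} for a design is an undirected multigraph with two terminals $s\ne t$. Each edge is either plain or has a label ``$L$ recorded'' or ``$L$ missing'', and each proxy labels at most one edge. We build an m-DAG by making every node a hidden root and replacing each edge $HH'$ as follows, with a new fully observed $Z$ each time:
\[
\begin{array}{ll}
\text{plain:} & H\to Z\leftarrow H',\\
\text{$L$ recorded:} & H\to L^{(1)}\leftarrow H',\\
\text{$L$ missing:} & H\to L^{(1)}\to Z\leftarrow H'.
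\end{array}
\]
Add fully observed $A,Y$ with $s\to A\to Y\leftarrow t$. Indicators and proxies have only the edges required by the design, so the data are MCAR. Let $C$ contain all the $Z$'s and all the proxies.

\begin{lemma}\label{lem:switch}
For any design, $Y^a\ind A\mid C$ is implied in this graph if and only if there is no possible pattern under which the plain edges and the edges with true labels connect $s$ to $t$.
\end{lemma}

\begin{proof}
The indicators are independent of the substantive variables. Conditioning on $C=c$ therefore amounts to conditioning on the $Z$'s and the recorded variables in the SWIG of the substantive variables alone. There d-separation is exact, by Theorem~\ref{thm:nested} with no indicators. By \eqref{eq:path}, an edge of the network can be crossed exactly when it is plain or its label is true.
\end{proof}

\begin{corollary}
Take any design in which some subset of the partially observed variables is never exactly the recorded set. Then the test in Theorem~\ref{thm:free} misses an implied independence in an m-SWIG with this design.
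\end{corollary}

\begin{proof}
Use a single path from $s$ to $t$ whose labels spell out the excluded subset. Lemma~\ref{lem:switch} gives independence, while the corresponding path in the m-SWIG is d-connecting given $C^*$.
\end{proof}

\section{Adjustment with missing confounders, exposure and outcome}

Let the exposure $A^{(1)}$ and outcome $Y^{(1)}$ be distinct substantive variables. Write $A,Y$ for their proxies, or for the variables themselves if they are fully observed. Let $R_S$ be a set of indicators that contains those of $A$ and $Y$, if any, and is closed under taking prerequisites. Let $w$ be the intervention setting $A^{(1)}=a$ and $R_S=1$, and let $Y^w$ be the resulting value of $Y^{(1)}$. This is the usual potential outcome when missingness does not affect substantive variables.

Let $C$ be a \textit{baseline} set, meaning that it excludes $Y^{(1)}$, and also $A^{(1)}$, $R_S$ and their descendants. It may contain proxies, in which case ``?'' is treated as one more covariate level. The natural adjustment formula is
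\begin{equation}\label{eq:adj}
\Pb(Y^w=y)=\sum_c \Pb(C=c)\,\Pb(Y=y\mid A=a,\,R_S=1,\,C=c).
\end{equation}
In principle, biases from different patterns could cancel in this sum. The next result shows that they cannot do so throughout the model.

\begin{theorem}\label{thm:adj}
Assume a nested design and a baseline set $C$. Let $N$ consist of the random halves of $A^{(1)}$ and $R_S$ in the m-SWIG for $w$. Then \eqref{eq:adj} holds for all $y$ and all positive laws if and only if $Y^w\ind N\mid C$ is implied, that is, if and only if the test in Theorem~\ref{thm:nested} succeeds for every possible $c$.
\end{theorem}

\begin{proof}
By consistency, the last factor in \eqref{eq:adj} is $\Pb(Y^w=y\mid N=(a,1,\dots,1),\,C=c)$. This gives sufficiency. Necessity is proved in the appendix.
\end{proof}

For an unrestricted design, the validity of \eqref{eq:adj} is therefore settled by one d-separation check given $C^*$. In the opening example, adjustment is valid under dropout or with a shared indicator, and invalid if all four patterns are possible. The theorem concerns this particular formula. When it fails the effect may still be identified otherwise, as in the missing exposure example of \citet{levis}.

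\section{Computational considerations}

In a nested design, a \textit{tie} is either a shared indicator or a pair of comparable indicators. Two ties are \textit{unrelated} if no indicator of one is equal or comparable to an indicator of the other. Let $\nu$ be the largest number of pairwise unrelated ties. Then $\nu=0$ for unrestricted designs and $\nu=1$ for a single dropout sequence. If $m$ visits can be missed in any combination, and each records at least two variables, then $\nu=m$.

In part (b) below, every indicator has a proxy, and deleting the last variable of an indicator deletes that indicator.

\begin{theorem}\label{thm:dich}
Consider deciding whether $B\ind D\mid C$ is implied in an m-graph with a nested design.
\begin{enumerate}
\item[(a)] At most $(K+1)^{3\nu}$ d-separation checks suffice, and the problem takes polynomial time when $\nu$ is bounded.
\item[(b)] On any class of nested designs that is closed under deleting variables and has unbounded $\nu$, the problem is coNP-complete.
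\item[(c)] Under the exponential time hypothesis, no algorithm solves it in time $g(\nu)\,n^{o(\nu)}$, where $n$ is the number of vertices and $g$ is any computable function.
\end{enumerate}
The lower bounds hold for statements $Y^a\ind A\mid C$ with $A,Y$ fully observed and MCAR baseline covariates. They therefore also hold for deciding the validity of \eqref{eq:adj}.
\end{theorem}

\begin{proof}
Part (a) is proved in the appendix. For (b), a value $c$ and a path in $\G_c$ certify that a statement is not implied, so the problem is in coNP. By closure and the pigeonhole principle, the class contains $m$ unrelated two-variable visits for every $m$, or $m$ unrelated two-variable dropout sequences for every $m$. In either case each pair $(L,L')$ can be wholly recorded or wholly missing, regardless of the other pairs, but never has $L$ missing and $L'$ recorded.

We adapt the forbidden-pairs reduction of \citet{gabow}. Given a 3-SAT formula, form a switch network with one stage per clause, placed in series. Each stage has one parallel branch per literal occurrence, initially a plain edge. For every two complementary occurrences take a new pair $(L,L')$. Lengthen one of the two branches by an edge ``$L$ missing'' and the other by an edge ``$L'$ recorded''. Some pattern connects $s$ to $t$ exactly when we can select one literal per clause with no two complementary. By Lemma~\ref{lem:switch}, the independence is implied exactly when the formula is unsatisfiable.

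For (c), the hypothesis rules out time $g(k)\,m^{o(k)}$ for finding a $k$-clique in an $m$-vertex graph \citep{chen}. Take $k$ unrelated dropout sequences, each divided into segments $1,\dots,m$. For each $i<j$ in $\{1,\dots,k\}$ form a stage with one branch per ordered pair $(u,v)$ of adjacent vertices, and place the stages in series. The branch has edges ``$L$ recorded'' and ``$L'$ missing'' for two new variables in segment $u$ of sequence $i$, and two such edges for segment $v$ of sequence $j$. Within each segment, put the variables labelled ``recorded'' first. The branch can be crossed only if the two sequences drop out inside segments $u$ and $v$. It can be crossed if both drop out just after the last variable labelled ``recorded'' in those segments. So some pattern connects $s$ to $t$ exactly when there is a $k$-clique. The construction has polynomial size and $\nu\le k$.
\end{proof}

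Beyond nested designs, deleting determined vertices is no longer enough. Suppose that only nonrespondents are followed up, so that $R_2$ is forced to 0 when $R_1=1$. Let $R_1$ be a root with proxy $L$, and let $\pa(R_2)=\{R_1,L\}$. Then $L^{(1)}\ind R_2$, despite the path $L^{(1)}\to L\to R_2$ and although nothing is conditioned on. Our last result covers all such designs.

\begin{theorem}\label{thm:gen}
Take an m-graph with arbitrary rules, given together with the list of its $M$ possible patterns. Whether $B\ind D\mid C$ is implied can be decided in time polynomial in $M$ and the size of the graph.
\end{theorem}

The algorithm is given in the appendix. It shows that the hardness in Theorem~\ref{thm:dich} comes from designs with very many patterns, and that a short list of patterns is tractable however large the graph. We have not treated continuous variables, or rules that depend on the values of substantive variables.

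\begin{thebibliography}{99}

\bibitem[Balas and Yu(1989)]{balas}
Balas, E. and Yu, C. S. (1989), ``On graphs with polynomially solvable maximum-weight clique problem,'' \textit{Networks}, 19, 247--253.

\bibitem[Blake et al.(2020)]{blake}
Blake, H. A., Leyrat, C., Mansfield, K. E., Seaman, S., Tomlinson, L. A., Carpenter, J., and Williamson, E. J. (2020), ``Propensity scores using missingness pattern information: a practical guide,'' \textit{Statistics in Medicine}, 39, 1641--1657.

\bibitem[Boutilier et al.(1996)]{boutilier}
Boutilier, C., Friedman, N., Goldszmidt, M., and Koller, D. (1996), ``Context-specific independence in Bayesian networks,'' in \textit{Uncertainty in Artificial Intelligence}.

\bibitem[Chen et al.(2006)]{chen}
Chen, J., Huang, X., Kanj, I. A., and Xia, G. (2006), ``Strong computational lower bounds via parameterized complexity,'' \textit{Journal of Computer and System Sciences}, 72, 1346--1367.

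\bibitem[Corander et al.(2019)]{corander}
Corander, J., Hyttinen, A., Kontinen, J., Pensar, J., and V\"a\"an\"anen, J. (2019), ``A logical approach to context-specific independence,'' \textit{Annals of Pure and Applied Logic}, 170, 975--992.

\bibitem[Correa and Bareinboim(2025)]{correa}
Correa, J. D. and Bareinboim, E. (2025), ``Counterfactual graphical models: constraints and inference,'' \textit{Proceedings of Machine Learning Research}, 267, 11245--11254.

\bibitem[Darwiche(2009)]{darwiche}
Darwiche, A. (2009), \textit{Modeling and Reasoning with Bayesian Networks}, Cambridge University Press.

\bibitem[de Aguas et al.(2025)]{aguas}
de Aguas, J., Henckel, L., Pensar, J., and Biele, G. (2025), ``Causal inference amid missingness-specific independencies and mechanism shifts,'' arXiv:2506.15441.

\bibitem[Gabow et al.(1976)]{gabow}
Gabow, H. N., Maheshwari, S. N., and Osterweil, L. J. (1976), ``On two problems in the generation of program test paths,'' \textit{IEEE Transactions on Software Engineering}, 2, 227--231.

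\bibitem[Garrabrant(2021)]{gar21}
Garrabrant, S. (2021), ``Temporal inference with finite factored sets,'' arXiv:2109.11513.

\bibitem[Garrabrant et al.(2024)]{gar24}
Garrabrant, S., Mayer, M. G., Wache, M., Lang, L., Eisenstat, S., and Dell, H. (2024), ``Factored space models: towards causality between levels of abstraction,'' arXiv:2412.02579.

\bibitem[Geiger et al.(1990)]{geiger}
Geiger, D., Verma, T., and Pearl, J. (1990), ``Identifying independence in Bayesian networks,'' \textit{Networks}, 20, 507--534.

\bibitem[Levis and Kennedy(2025)]{levis}
Levis, A. W. and Kennedy, E. H. (2025), ``Discussion of `Causal and counterfactual views of missing data models','' arXiv:2506.13025.

\bibitem[Meek(1995)]{meek}
Meek, C. (1995), ``Strong completeness and faithfulness in Bayesian networks,'' in \textit{Uncertainty in Artificial Intelligence}.

\bibitem[Nabi et al.(2022)]{nabi}
Nabi, R., Bhattacharya, R., Shpitser, I., and Robins, J. M. (2022), ``Causal and counterfactual views of missing data models,'' arXiv:2210.05558.

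\bibitem[Nabi et al.(2025)]{response}
Nabi, R., Bhattacharya, R., Shpitser, I., and Robins, J. M. (2025), ``Response to discussions of `Causal and counterfactual views of missing data models','' arXiv:2510.14694.

\bibitem[Richardson and Robins(2013)]{rr}
Richardson, T. S. and Robins, J. M. (2013), ``Single world intervention graphs (SWIGs): a unification of the counterfactual and graphical approaches to causality,'' Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

\bibitem[Rosenbaum and Rubin(1984)]{rosenbaum}
Rosenbaum, P. R. and Rubin, D. B. (1984), ``Reducing bias in observational studies using subclassification on the propensity score,'' \textit{Journal of the American Statistical Association}, 79, 516--524.

\bibitem[Saadati and Tian(2019)]{saadati}
Saadati, M. and Tian, J. (2019), ``Adjustment criteria for recovering causal effects from missing data,'' in \textit{ECML PKDD}.

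\bibitem[Shpitser et al.(2010)]{svr}
Shpitser, I., VanderWeele, T., and Robins, J. M. (2010), ``On the validity of covariate adjustment for estimating causal effects,'' in \textit{Uncertainty in Artificial Intelligence}.

\bibitem[Tikka and Karvanen(2024)]{tikka}
Tikka, S. and Karvanen, J. (2024), ``Monotone missing data: a blessing and a curse,'' arXiv preprint.

\end{thebibliography}

\appendix

\section*{A factorization lemma}

For each primitive vertex $v$, let $\Omega_v$ be the set of \textit{tables}, meaning functions from configurations of $\pa(v)$ to states of $v$. A point $f\in\Omega=\prod_v\Omega_v$ generates a configuration in topological order, with entries at forced configurations ignored. Product laws on $\Omega$ generate exactly the model, and positive product laws generate exactly the positive laws. We may therefore regard events as subsets of $\Omega$.

Write $E_J$ for the projection of $E\subseteq\Omega$ onto the coordinates in $J$. We say that $J$ \textit{splits} $E$ if $E=E_J\times E_{J^c}$. Define the polynomial
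\[
\Phi(E)=\sum_{f\in E}\prod_v z_{v,f_v},
\]
and similarly for subsets of smaller products. The following is due to \citet{gar21}; see also \citet[Theorem 6.2]{gar24}. We include the short argument because we use the polynomials again.

\begin{lemma}\label{lem:fac}
Let $E\subseteq\Omega$ be nonempty.
\begin{enumerate}
\item[(a)] The primitive vertices are partitioned into blocks $\Gamma$ such that $E=\prod_\Gamma E_\Gamma$ and each $\Phi(E_\Gamma)$ is irreducible. The sets that split $E$ are exactly the unions of blocks.
\item[(b)] Functions $\phi,\psi$ on $\Omega$ are independent given $E$ under all positive product laws if and only if some $J$ splits $E$ and, on $E$, $\phi$ is a function of $f_J$ and $\psi$ is a function of $f_{J^c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $\Phi(E)$ is homogeneous of degree one in each group $z_{v,\cdot}$. The factors in any factorization thus involve disjoint sets of groups, and their monomials multiply without cancellation. So, up to scalars, factorizations of $\Phi(E)$ correspond to product decompositions of $E$. Unique factorization gives (a).

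In (b), sufficiency is clear. Conversely, independence and homogeneity give the polynomial identities
\[
\Phi(E)\,\Phi(E\cap\{\phi=s,\psi=t\})=\Phi(E\cap\{\phi=s\})\,\Phi(E\cap\{\psi=t\}).
\]
Each $\Phi(E_\Gamma)$ is irreducible, so it divides the first factor on the right for every $s$, or the second for every $t$. In the former case $\phi$ does not depend on $f_\Gamma$ on $E$, and in the latter $\psi$ does not. Let $J$ be the union of the blocks on which $\phi$ depends.
\end{proof}

\section*{Proof of Theorem \ref{thm:nested}}

Let $E=\{C=c\}$, and suppose that $\{B=x_B^\circ\}$ and $\{D=x^\circ_D\}$ are independent given $E$ under all positive laws. Apply Lemma~\ref{lem:fac}(b) to their indicator functions, and call the resulting sets $J$ and $J^c$ the two \textit{sides}. Let $\mathcal H$ be $\G_c$ restricted to $\an(B_c\cup D_c\cup F_c)$, with the edges out of $F_c$ removed. For a vertex $y$ of $\mathcal H$, let $P(y)$ be the set of primitive vertices in $\an_{\mathcal H}(y)$. This set is nonempty, since an undetermined proxy has an undetermined parent. We will show that
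\begin{equation}\label{eq:sides}
P(z)\subseteq J \ \ (z\in B_c),\qquad P(z)\subseteq J^c\ \ (z\in D_c),\qquad P(z)\text{ lies on one side}\ \ (z\in F_c).
\end{equation}
Every $P(y)$ is contained in one of these sets, so \eqref{eq:sides} assigns a side to each vertex of $\mathcal H$. Adjacent vertices receive the same side. No path of $\mathcal H$ then joins $B_c$ to $D_c$, and \eqref{eq:path} gives d-separation.

\medskip
\textit{Step 1: a shortest chain.} For an undetermined primitive vertex $y$, let $\src(y)$ consist of $y$ and its undetermined prerequisites, if any. For an undetermined proxy, let it be the union of these sets over its undetermined parents. For a vertex set $W$, let $\src(W)$ be the union over its undetermined members. All these sets are closed under taking undetermined prerequisites.

Fix $z$ as in \eqref{eq:sides}, and let $W$ be $B$, $D$ or $\pa(z)$ in the three respective cases. Fix an undetermined $p\in P(z)$. Omitting the proxies from a directed path gives undetermined primitive vertices $p=n_0,n_1,\dots,n_d$ with
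\[
n_{i-1}\in\src(\pa(n_i))\quad(1\le i\le d),\qquad n_d\in\src(W).
\]
Take a shortest chain with these properties. By minimality and acyclicity, each displayed set contains exactly one chain vertex. Moreover, no chain vertex is a prerequisite of another. Otherwise it would belong to every $\src$ set containing the latter, and the chain could be shortened.

\medskip
\textit{Step 2: freezing the other vertices.} Restrict the table of each primitive vertex $v$ off the chain to the constant $x_v^\circ$, except for the table of $z$ when $z\in F_c$. Let $E'$ be the part of $E$ in this restricted space. It is still split by $J$. The prerequisites of an indicator determined to be 1 are all determined to be 1. Hence $E'$ is the whole restricted space if $z\notin F_c$, and is the event that $z$ takes the value $x_z^\circ$ if $z\in F_c$.

On $E'$, no chain vertex is ever forced. An undetermined indicator off the chain equals the product of the chain vertices among its prerequisites, an empty product being 1. It follows that, on $E'$,
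\begin{equation}\label{eq:vis}
\text{if $n$ is the only chain vertex in $\src(W')$, then}\quad W'=x^\circ_{W'}\iff n=x^\circ_n .
\end{equation}
To see this, note that a member of $W'$ keeps its reference value unless it is undetermined and has $n$ in its $\src$ set. Such a member is $n$ itself, an indicator equal to $n$, a proxy of $n$ whose indicator equals 1, or a proxy of a constant whose indicator equals $n$.

Let $G_i=\{n_i=x^\circ_{n_i}\}$. By \eqref{eq:vis}, on $E'$ we have
\[
G_d=\{W=x_W^\circ\},\qquad G_{i-1}=\{\pa(n_i)=x^\circ_{\pa(n_i)}\}.
\]

\textit{Step 3: moving up the chain.} By symmetry, assume that $z\in B_c$ or $z\in F_c\cap J$. Call an event \textit{$J$-measurable} if its indicator function on $E'$ depends only on $f_J$. Suppose that $G_i$ is $J$-measurable.

First, $n_i\in J$. Indeed, if $z\in F_c$ take the table of $z$ to be the constant $x_z^\circ$. Then switching the table of $n_i$ from the constant $x^\circ_{n_i}$ to another constant stays within $E'$ and changes membership in $G_i$.

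Second, if $i\ge1$ then $G_{i-1}$ is $J$-measurable. Otherwise there are $f,f'\in E'$ with $f_J=f'_J$, $f\in G_{i-1}$ and $f'\notin G_{i-1}$. They share the table of $n_i$, and only $f$ uses its entry at $x^\circ_{\pa(n_i)}$. Change this entry in both, so as to reverse the membership of $f$ in $G_i$, and call the results $\tilde f,\tilde f'$. The point $\tilde f'$ generates the same configuration as $f'$, so it lies in $E'$. Since $J$ splits $E'$, so does $\tilde f=(\tilde f'_J,f_{J^c})$. But $f$ and $f'$ had the same membership in $G_i$, so $\tilde f$ and $\tilde f'$ do not. This contradicts the $J$-measurability of $G_i$.

It remains to start the induction. If $z\in B_c$, then $G_d$ is $J$-measurable by the choice of $J$. If $z\in F_c\cap J$, repeat the last argument with $G_d$ in place of $G_{i-1}$, changing the entry of the table of $z$ at $x^\circ_{\pa(z)}$. That configuration is unforced, because $z$ was not deleted and every undetermined indicator has reference value 1. The argument gives $\tilde f\in E'$, although $z\ne x_z^\circ$ under $\tilde f$. So $G_d$ is again $J$-measurable. Induction now gives $p\in J$, which proves \eqref{eq:sides}. \qed

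\section*{Proof of Theorem \ref{thm:adj}}

We work with the tables of the m-SWIG. The vertices in $N$ are childless and never forced, so neither $C$ nor $Y^w$ depends on their tables. Fix $y$, and write
\[
T=\{N=(a,1,\dots,1)\},\qquad G=\{Y^w=y\},\qquad E_c=\{C=c\}.
\]
By assumption, $\Pb(G)=\sum_c\Pb(E_c)\Pb(G\mid T\cap E_c)$ under every positive product law. Call a table of a vertex in $N$ \textit{compliant} if it is constant at the value required by $T$.

Fix a possible $c$, and let $E=T\cap E_c$. Let $\Gamma$ be a block of $E$ that meets $N$, and let $g\in E_{\Gamma^c}$. We claim that membership in $G$ is constant on $E_\Gamma\times\{g\}$. We may assume that the tables of $N\setminus\Gamma$ in $g$ are compliant, since making them so preserves membership in $E$ and does not affect $G$.

For an event $U$, write $U^g=\{f_\Gamma:(f_\Gamma,g)\in U\}$. If $E_{c'}^g$ is nonempty then so is $(T\cap E_{c'})^g$, by making the remaining tables of $N$ compliant. Let the laws outside $\Gamma$ tend to the point mass at $g$. Terms with $E_{c'}^g$ empty vanish, and we obtain
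\[
\Phi(G^g)=\sum_{c':\,E_{c'}^g\ne\emptyset}\frac{\Phi(E_{c'}^g)\,\Phi\{(G\cap T\cap E_{c'})^g\}}{\Phi\{(T\cap E_{c'})^g\}}.
\]
By homogeneity this is an identity of rational functions. All nonzero polynomials here have the same degree, so one divides another only if the underlying sets are equal. The denominator for $c'=c$ is the irreducible polynomial $\Phi(E_\Gamma)$. It divides no other denominator, since those come from disjoint sets, and so it must divide its own numerator. It does not divide $\Phi(E_c^g)$, because changing a table in $N\cap\Gamma$ shows that $E_c^g$ strictly contains $E_\Gamma$. Hence $(G\cap E)^g$ is empty or equal to $E_\Gamma$, as claimed.

Thus, on $E$, membership in $G$ does not depend on any block meeting $N$. Blocks are independent given $E$, so $\Pb(G\mid T\cap E_c)$ does not depend on the laws of the tables of $N$. Letting those tables become compliant gives $\Pb(G\mid T\cap E_c)=\Pb(G\mid E_c)$. So $G$ and $T$ are independent given $C=c$, for every $y$. The vertices of $N$ are undetermined, so some reference configuration has $x^\circ_N=(a,1,\dots,1)$. The last claim of Theorem~\ref{thm:nested} now gives the required d-separation. \qed

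\section*{Proof of Theorem \ref{thm:dich}(a)}

Let $I$ index the indicators that are in $C$ or have a proxy in $C$. The test in Theorem~\ref{thm:nested} depends on $c$ only through their values $r\in\{0,1\}^I$. A vector $r$ is possible exactly when there are no $i\prec j$ with $r_i=0$ and $r_j=1$. We cover the possible vectors by a few subcubes, using a counting argument like that of \citet{balas} for maximal independent sets.

Given $r$, let $U_1$ be the set of prerequisites of its ones, and $U_0$ the set of successors of its zeros. A \textit{seed} of $r$ is a triple $(S_1,S_0,S_*)$ of the following kind. The set $S_1$ is a minimal set of ones whose prerequisites make up $U_1$. The set $S_0$ is a minimal set of zeros whose successors make up $U_0$. The set $S_*$ consists of the maximal elements among the shared indicators with $r_j=1$.

Each of these sets has at most $\nu$ members. This is clear for $S_*$, whose members are unrelated ties. By minimality, each $j_t\in S_1$ has a prerequisite $i_t$ that is not a prerequisite of any other member. Suppose that, for $s\ne t$, a member of $\{i_t,j_t\}$ precedes or equals a member of $\{i_s,j_s\}$. Then $i_t\preceq j_s$, so $i_t=j_s$. This gives $i_s\prec j_t$, a contradiction. The ties $\{i_t,j_t\}$ are thus unrelated. The argument for $S_0$ is symmetric, so there are at most $(K+1)^{3\nu}$ seeds.

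Call $j\in I\setminus(S_1\cup S_0)$ \textit{loose} if it is unshared, its prerequisites lie in $U_1$, and its successors lie in $U_0$. The seed determines every coordinate that is not loose. For $j\in S_1\cup S_0$ this is immediate. A shared indicator is 1 exactly when it precedes or equals a member of $S_*$. For the rest, exactly one of the two inclusions holds, and it gives the value.

A loose $j$ is not in $U_1$, since otherwise one of its successors would have value 1 and lie in $U_0$. Similarly it is not in $U_0$. Loose coordinates are therefore pairwise incomparable, and changing them arbitrarily gives a possible vector with the same $U_1$, $U_0$ and seed. So each seed describes a subcube. We can list these subcubes by trying all triples of sets of size at most $\nu$, setting the loose coordinates to 1, and checking that the resulting vector is possible and has the triple as a seed.

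Within a subcube, the sets of determined and deleted indicators are constant. A loose coordinate affects the test only through its proxy $L$, if it has one. If $L\notin C$, we may take $r_j=1$, as in the proof of Theorem~\ref{thm:free}. If $L\in C$, then $L$ is always deleted, and $r_j$ decides only whether $L^{(1)}$ is added to the conditioning set. Lemma~\ref{lem:opt} therefore settles the whole subcube. Its condition is a single d-separation check, after attaching a new conditioned child to each member of $O$. \qed

\section*{Proof of Theorem \ref{thm:gen}}

Relabelling the states of a substantive variable preserves the model. So whether $B\ind D\mid C=c$ is implied depends on $c$ only through the values of the indicators that are in $C$ or have a proxy in $C$. This leaves at most $M$ cases. In each, $E=\{C=c\}$ says that the pattern lies in a set $\Lambda$, and that the substantive variables in a set $F$ take given values. Fix any possible configuration $x^\circ$ with $C=c$. To \textit{freeze} $v$ is to restrict its table to the constant $x_v^\circ$. Note that the list of patterns reveals the rules: $R_j$ is unforced at $r$ exactly when it takes both values among the patterns that agree with $r$ on its indicator parents.

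\medskip
\textit{Step 1: testing a given split.} Fix a set of frozen vertices and a set $J$. For $f,g\in E$ in the restricted space, let $h=(f_J,g_{J^c})$. We show how to decide whether $h\notin E$ can occur, and whether $B(h)\ne B(f)$ can occur. The same method applies to $D$.

Let $x,x',x''$ be possible configurations. The \textit{partner} of a primitive vertex $v$ is $x$ if $v\in J$, and $x'$ otherwise. Call $v$ \textit{bound} if $x''$ agrees with this partner on $\pa(v)$. The triple is generated by some $(f,g,h)$ as above exactly when
\begin{enumerate}
\item[(i)] $x$ and $x'$ satisfy $C=c$;
\item[(ii)] in all three configurations, each frozen $v$ equals $x_v^\circ$ whenever it is unforced;
\item[(iii)] at each bound vertex, $x''$ agrees with the partner.
\end{enumerate}
Indeed, these conditions say that the entries required of each table are consistent.

Enumerate the at most $M^3$ choices of the three patterns, with the first two in $\Lambda$. For each choice, fill in the other vertices in topological order. Proxies are computed from their parents, and a frozen substantive variable equals $x_v^\circ$ throughout. For any other substantive $v$, label two of its states 0 and 1, with 0 the required value if $v\in F$, and use
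\[
\begin{array}{l|ccc}
 & \text{partner} & \text{other of } x,x' & x''\\ \hline
v\text{ not bound} & 0&0&1\\
v\text{ bound},\ v\notin F & 0&1&0\\
v\text{ bound},\ v\in F & 0&0&0
\end{array}
\]
Let $\Delta=\{v:x''_v\ne x_v\}$ and $\Delta'=\{v:x''_v\ne x'_v\}$. These sets contain the corresponding sets for every triple that satisfies (i)--(iii) with the same patterns. We check this by induction. A vertex that is bound in our construction is bound in any such triple, and each row of the table realizes every difference that (i) and (iii) allow. A proxy differs exactly when its indicator differs, or when its indicator is 1 in both configurations and its substantive parent differs. This condition is preserved when the earlier differences increase.

At indicators, (ii) depends only on the patterns, and (iii) is preserved when $\Delta$ and $\Delta'$ increase. So our construction satisfies (i)--(iii) whenever any triple with these patterns does. Finally, $h\notin E$ means that the third pattern is outside $\Lambda$ or that $\Delta$ meets $F$, and $B(h)\neq B(f)$ means that $\Delta$ meets $B$. It therefore suffices to inspect the constructed triples.

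\medskip
\textit{Step 2: finding the blocks.} List the primitive vertices as $v_1,\dots,v_n$. Let $E^{(i)}$ be the section of $E$ obtained by freezing $v_{i+1},\dots,v_n$, viewed as a subset of $\prod_{j\le i}\Omega_{v_j}$. It is nonempty, since the constant tables generate $x^\circ$.

Passing from $E^{(i)}$ to $E^{(i-1)}$ changes only the factor whose block contains $v_i$. Every other block of $E^{(i)}$ is thus a block of $E^{(i-1)}$. Conversely, a block of $E^{(i-1)}$ that splits $E^{(i)}$ is a union of such blocks, and so is one of them. The blocks of $E^{(i)}$ are therefore the old blocks that still split it, together with one block containing $v_i$ and everything else. We thus find the blocks of $E=E^{(n)}$ with $O(n^2)$ tests from Step 1.

For each block $\Gamma$, Step 1 with $J=\Gamma^c$ and nothing frozen decides whether $B$, and whether $D$, depends on $f_\Gamma$ on $E$. By Lemma~\ref{lem:fac}, the statement $B\ind D\mid C=c$ is implied exactly when there is no block on which both depend. \qed

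\end{document}
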